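# On Tracking Fading Channels with Autoregressive Models of Nearly Maximal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman trackers for fading channels are commonly built from an autoregressive (AR) model, whose coefficients can be estimated by averaging unbiased covariance estimates over the receive antennas. We ask what such a tracker does when the fitted order $p$ approaches the length $T$ of the observation window, with a number $N$ of antennas proportional to $\ln T$. We show that the fitted spectrum is asymptotically the true spectrum multiplied by a lognormal variable with an explicit variance. This gives the exact limiting errors of the Kalman predictor and filter. Without observation noise, the fit understates the innovation variance by the factor $\sqrt{1-(2/N)\ln(T/(T-p))}$, and its prediction error is inflated by the reciprocal factor. When the channel spectrum falls to half the noise level at some frequency, we also locate the first unstable order, and the formulas hold throughout the interior of the stable region.

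## I. Introduction

AR processes are a standard description of time-varying fading, and accurate approximations of a Doppler spectrum may require a high order [2]. Vinogradova, Fodor and Hammarberg [1] estimate the coefficients in a single-input multiple-output system. They average sample covariances over the antennas, subtract the noise variance and solve the Yule–Walker equations. In their experiments, the unbiased covariance estimates give the best tracker. Their estimator is defined for orders up to the window length, which raises a question: *which channel model does the tracker receive when nearly all available lags are used, and how much accuracy is lost?*

The classical theory concerns orders much smaller than the sample size. There, each additional coefficient has the same small cost [3], and the fitted spectrum is consistent and asymptotically normal [4]. For the full unbiased Toeplitz estimate, paper [5] proves consistency when $N$ is proportional to $T$. The spectral norm bounds in [6] and [7] give consistency when $N\gg\ln^2T$. For matrices with independent coefficients, [8] bounds the norm of Gaussian Hankel matrices with a variance profile, and [9] finds the top eigenvalue in the identically distributed Toeplitz case. None of these results describes the fitted model once it is inconsistent.

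In this paper, we answer the question for $N\asymp\ln T$ and $T-p=T^{\gamma+o(1)}$. The main contribution is a lognormal law for the fitted spectrum, from which the tracking errors follow. We also compute the exponent of the first unstable order, which can jump as antennas are removed.

Several ideas in the proofs come from elsewhere. The decomposition by scales is a paraproduct in the sense of Bony [10], and frequency-localized extreme eigenvectors are central to [9]. Relation (10) below is an approximate form of the monotone Fock space relation of Muraki [11] and Lu [12], where the same square root appears through the arcsine law. Absorbing phases to turn a Szegő recursion into a product is familiar from circular ensembles [13].

Section II gives the model and Section III the results on the fit. Section IV treats channel tracking, Section V evaluates the formulas, and Section VI concludes. Proofs are in the Appendix.

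## II. System Model

### A. Channel and observations

At antennas $n=1,\dots,N$ and times $t=0,\dots,T-1$, we observe
$$y_n(t)=h_n(t)+w_n(t),\qquad h_n(t)=\sum_{k=1}^{p_0}a_kh_n(t-k)+x_n(t).$$
The AR model is fixed, stable and stationary. All $x_n(t)\sim\mathcal{CN}(0,\sigma_x^2)$ and $w_n(t)\sim\mathcal{CN}(0,\sigma_w^2)$ are independent. We assume that $\sigma_x^2>0$ and that $\sigma_w^2\ge0$ is known.

We write $\tilde v(\theta)=\sum_tv(t)e^{-\mathrm it\theta}$, and $\int$ without limits denotes the average over $\theta\in[0,2\pi)$. The spectra of the channel and of the observations, and their smallest ratio, are
$$f_h=\frac{\sigma_x^2}{|1-\sum_ka_ke^{-\mathrm ik\theta}|^2},\qquad f=f_h+\sigma_w^2,\qquad \eta=\min_\theta\frac{f_h}{f}\in(0,1].$$

### B. Definition of the fitted model

Up to a normalization that does not affect the coefficients, the unbiased estimates of [1] are
$$\hat r(k)=\frac1{N(T-k)}\sum_{n=1}^N\sum_{t=0}^{T-1-k}y_n(t+k)\overline{y_n(t)}-\sigma_w^2\mathbf 1_{k=0},\qquad \hat r(-k)=\overline{\hat r(k)}.$$
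Let $\widehat R_{p+1}=[\hat r(s-t)]_{s,t=0}^p$. The vector $\alpha=(1,-\hat a_1,\dots,-\hat a_p)^{\mathsf T}$, the fitted innovation variance and the fitted spectrum are defined by
$$\widehat R_{p+1}\alpha=\hat\sigma_p^2e_0,\qquad \hat f_p=\hat\sigma_p^2/|\tilde\alpha|^2. \tag{1}$$
Given $\hat r(0)>0$, the fits of orders $1,\dots,p$ are all stable exactly when $\widehat R_{p+1}$ is positive definite. In that case $\int\hat f_p=\hat r(0)$ [14]. We denote the first unstable order by $p^*$.

### C. Asymptotic regime

Throughout, $T\to\infty$ and
$$\frac{\ln T}N\to\tau\in(0,\infty),\qquad\frac{\ln(T-p)}{\ln T}\to\gamma\in[0,1).$$
The amount of overfitting will be measured by
$$\rho=\tau(1-\gamma)=\lim\frac1N\ln\frac T{T-p}.$$
Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## III. Behavior of the Fitted Model

We first bound the covariance error in one direction, and then determine the stable orders. The third subsection contains the main result.

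### A. Error in a fixed direction

Let $\psi(x)=x-\ln(1+x)$, with $\psi(-1)=\infty$. For $0\le\lambda\le1$ and $0\le s<2$, put
$$\Lambda_\lambda(s)=\psi(s\lambda)+\psi\big(-s\sqrt{\lambda(1-\lambda)}\big).$$
For $x\ge0$, define the bulk and corner rate functions
$$I_b(x)=\sup_{s}\{sx-\max_\lambda\Lambda_\lambda(s)\},$$
$$I_c(x)=\sup_s\{sx-\Lambda_{1/2}(s)\}=\sqrt{1+4x^2}-1-\ln\frac{1+\sqrt{1+4x^2}}2.$$
Both are continuous and convex. Let $\zeta$ be the inverse function of $I_c$. We write $v_-$ and $v_+$ for the restrictions of $v$ to $t<T/2$ and $t\ge T/2$.

**Lemma 1.** *Suppose the observations are i.i.d. $\mathcal{CN}(0,1)$. Let $Z=\widehat R_T-\mathbb E\widehat R_T$ and let $v$ be a unit vector.*

*(a) $\mathbb P[v^*Zv\le-x]\le e^{-NI_b(x)}$.*

*(b) If $v$ vanishes on $[T/4,3T/4)$, then $\mathbb P[2\,\mathrm{Re}\,v_+^*Zv_-\le-x]\le e^{-NI_c(x)}$.*

*(c) For $0<x\le1$, we have $x^2/2<I_b(x)\le\min\{I_c(x),\psi(-x)\}$. For $x\le1/3$, we have $I_b(x)=\psi(-x)$.*

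*Proof.* See Appendix A.

### B. Stable orders

Define
$$\Delta(s)=\zeta(\tau s)^2+2\tau(1-s),\qquad 0\le s\le1.$$
The second term accounts for the accumulation of typical errors over many lags. The first accounts for one exceptional frequency.

**Theorem 1.** *(a) Suppose that*
$$\tau<I_b(\eta)\quad\text{and}\quad\Delta(\gamma)<\eta^2. \tag{2}$$
*Then there is $c>0$ such that $\widehat R_{p+1}\succeq cI$ w.h.p.*

*(b) If $\tau>\psi(-\eta)$ or $\Delta(\gamma)>\eta^2$, then $\widehat R_{p+1}$ has a negative eigenvalue w.h.p.*

*Proof.* See Appendix E.

If $\min f_h\le\sigma_w^2/2$, then $\eta\le1/3$, and by Lemma 1(c) the two parts leave out only the cases of equality.

Note that $I_c'(x)=4x/(1+\sqrt{1+4x^2})>x$ on $(0,1]$. Hence, when $\tau<I_b(\eta)$, the function $\Delta$ decreases strictly from $2\tau$ to $\zeta(\tau)^2<\eta^2$. For every $\eta$ and every $\tau\in(\eta^2/2,I_b(\eta))$, Theorem 1 therefore gives
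$$\frac{\ln(T-p^*)}{\ln T}\to\gamma^*,\qquad\text{where }\Delta(\gamma^*)=\eta^2. \tag{3}$$
For $\tau>\psi(-\eta)$, the limit in (3) is $1$.

### C. Law of the fitted spectrum: main result

Under (2), we have $2\rho<\eta^2$. With $\mathcal N$ a real standard normal variable, define
$$\omega(\theta)=\sqrt{1-2\rho\,\frac{f(\theta)^2}{f_h(\theta)^2}},\qquad X_\theta=\omega(\theta)\exp\big(\sqrt{-2\ln\omega(\theta)}\;\mathcal N\big).$$
The variable $X_\theta$ is lognormal, with mean $1$ and median $\omega(\theta)$.

**Theorem 2.** *Assume (2). For every bounded continuous function $\Phi$,*
$$\int\Phi\Big(\theta,\frac{\hat f_p(\theta)}{f_h(\theta)}\Big)\to\int\mathbb E\,\Phi(\theta,X_\theta). \tag{4}$$
*Moreover,*
$$\hat\sigma_p^2\to\sigma_\rho^2\triangleq\sigma_x^2\exp\int\ln\omega,\qquad\int\frac f{\hat f_p}\to\int\frac f{\omega^2f_h}. \tag{5}$$

*Proof.* See Appendix F.

The fitted spectrum is thus correct on average, but too small at most frequencies. The relative distortion is greatest where the channel is weakest.

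## IV. Application to Channel Tracking

We apply the fitted model to an independent realization of the channel and the noise. Mean square errors are taken conditionally on the training data.

Let $\mathcal E_{\rm dir}$ be the error of the direct predictor $\sum_k\hat a_ky(t-k)$ of $h(t)$. Let $\mathcal E_{\rm pred}$ and $\mathcal E_{\rm filt}$ be the errors of the steady-state Kalman predictor and filter built from $(\hat a_1,\dots,\hat a_p,\hat\sigma_p^2,\sigma_w^2)$.

**Corollary 1.** *Under (2),*
$$\mathcal E_{\rm dir}\to\sigma_\rho^2\int\frac f{\omega^2f_h}-\sigma_w^2.$$
*If also $\sigma_w^2>0$, then*
$$\mathcal E_{\rm pred}\to\mathcal S\mathcal Q-\sigma_w^2,\qquad\mathcal E_{\rm filt}\to\sigma_w^2-\frac{\sigma_w^4(2-\mathcal Q)}{\mathcal S},$$
*where*
$$\mathcal S=\exp\int\mathbb E\ln(f_hX_\theta+\sigma_w^2),\qquad\mathcal Q=\int\mathbb E\frac f{f_hX_\theta+\sigma_w^2}.$$

*Proof.* See Appendix G.

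The predictor that knows the true model has error $\mathcal S_0-\sigma_w^2$, where $\mathcal S_0=\exp\int\ln f$. Jensen's inequality gives $\mathcal S\mathcal Q>\mathcal S_0$, so the loss is strictly positive.

For small $\rho$, a Taylor expansion gives $\mathcal S\mathcal Q=\mathcal S_0(1+\rho+O(\rho^2))$. This has the form of Akaike's correction [3], with $N^{-1}\ln(T/(T-p))$ in place of $p/(NT)$.

## V. Numerical Examples

The following numbers are evaluations of the limiting formulas, not simulations.

### A. Stable orders

Take the coefficients $a_1=1.8$ and $a_2=-0.9$ used in [1], with $\sigma_w^2=\sigma_x^2$. Then $\eta=1/14.69$.

Condition (2) holds for every $\gamma$ when $N/\ln T$ exceeds about $431.6$. As this ratio decreases to about $411.9$, the exponent $\gamma^*$ grows from $0$ to about $0.09$. Below that value, the exponent jumps to $1$.

### B. Prediction error

When $\sigma_w^2=0$, the function $\omega$ is constant, and for every AR channel
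$$\hat\sigma_p^2\to\sigma_x^2\sqrt{1-2\rho},\qquad\mathcal E_{\rm dir}\to\frac{\sigma_x^2}{\sqrt{1-2\rho}}.$$
For $p=T-1$ and $N\sim\frac83\ln T$, the fit reports half the true innovation variance, while its prediction error is twice that variance. The limiting ratio $X_\theta$ has a standard deviation of $5.1$ dB.

## VI. Conclusions

We have described the antenna-averaged unbiased Yule–Walker fit at orders close to the window length. Its spectrum has a lognormal distortion, which determines the errors of the resulting trackers.

For $\eta\le1/3$, the description covers the stable region apart from its boundary. For $\eta>1/3$, stability remains undecided when $\Delta(\gamma)<\eta^2$ and $I_b(\eta)\le\tau\le\psi(-\eta)$. We have not obtained useful convergence rates for moderate $T$.

## VII. Appendix

### A. Proof of Lemma 1

Let $\Pi$ be the orthogonal projection onto Toeplitz matrices for the Frobenius inner product, that is, diagonal averaging. Denote the white observation vectors by $\xi_n$. Then $Z=\Pi(N^{-1}\sum_n\xi_n\xi_n^*)-I$.

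(a) Put $\Gamma=\Pi(vv^*)$, with eigenvalues $\lambda=\lambda_1\ge\lambda_2\ge\cdots$. We have $\operatorname{tr}\Gamma=1$ and $v^*Zv=N^{-1}\sum_n(\xi_n^*\Gamma\xi_n-1)$. Since $\Pi$ is an orthogonal projection,
$$\operatorname{tr}\Gamma^2=v^*\Gamma v\le\lambda.$$
Thus $0<\lambda\le1$ and $\sum_{i\ge2}\lambda_i^2\le\lambda(1-\lambda)$. The function $\psi(x)/x^2=\int_0^1u(1+ux)^{-1}du$ is decreasing, so
$$\ln\mathbb E\,e^{-s(\xi_n^*\Gamma\xi_n-1)}=\sum_i\psi(s\lambda_i)\le\Lambda_\lambda(s).$$
Chernoff's bound gives (a).

(b) The matrix $H=\Pi(v_-v_+^*)$ has its nonzero rows in the first half and its nonzero columns in the second half. Also, $\|H\|_F\le1/2$. Hence the nonzero eigenvalues of $H+H^*$ are pairs $\pm\mu_i$ with $\sum\mu_i^2\le1/4$. The variable in (b) equals $N^{-1}\sum_n\xi_n^*(H+H^*)\xi_n$. Each quadratic form has logarithmic moment generating function
$$-\sum_i\ln(1-s^2\mu_i^2)\le-\ln(1-s^2/4)=\Lambda_{1/2}(s),$$
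and Chernoff's bound applies again.

(c) The choices $\lambda=1/2$ and $\lambda=1$ give the upper bounds. For the rest, we use $\psi(-y)\le y^2/(2(1-y))$ for $0\le y<1$.

If $0<s\le1$ and $\lambda>0$, then
$$\Lambda_\lambda(s)<s^2\lambda^2/2+s^2\lambda(1-\lambda)\le s^2/2.$$
Since $\Lambda_0=0$, taking $s=x$ gives the lower bound.

If $s\le1/2$, then
$$\psi(s)-\psi(s\lambda)\ge\frac{s^2(1-\lambda^2)}{2(1+s)}\ge\frac23s^2\lambda(1-\lambda)\ge\psi\big(-s\sqrt{\lambda(1-\lambda)}\big).$$
Hence $\max_\lambda\Lambda_\lambda(s)=\psi(s)$. Taking $s=x/(1-x)$ finishes the proof. ∎

### B. Decomposition by scales

In Appendices B and C the observations are white, and $Z=[z_{s-t}]$. The variables $\xi_n(s)\overline{\xi_n(t)}-\mathbf 1_{s=t}$ are orthonormal. The $z_k$ are therefore orthogonal, with variances $1/(N(T-|k|))$.

**Conventions.** Put $L=\lfloor\log_2T\rfloor\asymp N$ and $G=\lceil(\ln L)^2\rceil$. For vectors and matrices, $o(1)$ refers to convergence in probability in the Euclidean or spectral norm.

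We write $U\lesssim u$ if $\|U\|_{L^{kL}(\mathbb P)}\le C_ku$ for every fixed $k$. This relation is preserved under products of a fixed number of factors and under maxima over $T^{O(1)}$ indices. It implies $|U|\le Cu$ w.h.p. A quantity is *negligible* if its norm is $\lesssim L^{-k}$ for every $k$.

We use three standard facts, with $\nu\ge2$.

1. If $U=N^{-1}\sum_n(\xi_n^*M\xi_n-\operatorname{tr}M)$, then $\|U\|_\nu\le C(\sqrt\nu+\nu/\sqrt N)\|U\|_2$ [16].
2. A locally Lipschitz function $U$ of a standard Gaussian vector satisfies $\|U-\mathbb EU\|_\nu\le C\sqrt\nu\,\||\nabla U|\|_\nu$ [17].
3. The supremum norm of a trigonometric polynomial of degree $n$ is at most twice its maximum modulus on a regular grid of $Cn$ points. This follows from Bernstein's inequality.

**Scales.** For $0\le l\le L$, let $Z_l$ be the part of $Z$ formed by the lags with $2^l\le T-|k|<2^{l+1}$. Its symbol is $b_l=\sum z_ke^{-\mathrm ik\theta}$, summed over these lags. Let $b_l^+$ be the part with $k>0$.

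Put $d(t)=\min(t+1,T-t)$. We call $\{t:2^a\le d(t)<2^{a+1}\}$ *shell $a$*, and denote its coordinate projection by $E_a$. Symbols such as $E_{\le a}$ denote the corresponding sums.

Since $T-|s-t|\ge d(s)+d(t)-1$, we have $Z_l=E_{\le l}Z_lE_{\le l}$. For $l\le L-2$, the entries of $Z_l$ join opposite halves of the window, and for these entries
$$T-|s-t|=d(s)+d(t)-1. \tag{6}$$
Define
$$S_l=E_{\le l-G},\qquad B_l=E_lZ_lS_l,\qquad P=\sum_{l=G}^{L-2}B_l,\qquad D=\sum_{l=0}^L(I-S_l)Z_l(I-S_l).$$

Let $\varphi[v]$ denote the sequence with transform $\varphi\tilde v$. If $G\le l\le L-2$ and $v=S_lv$, then
$$Z_lv=b_l^+[v_-]+\overline{b_l^+}[v_+]. \tag{7}$$
The two terms lie in opposite halves of the window, within shells $l-1$ and $l$.

**Lemma 2.** *(a) We have $\|b_l\|_\infty\lesssim1$, $\|b_l^+\|_\infty\lesssim1$ and, for $a\le l$,*
$$\|Z_lE_{\le a}\|\lesssim L^{-1/2}+2^{(a-l)/2}. \tag{8}$$

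*(b) For $G\le l\le L-2$, both $Z_lS_l-B_l$ and $B_l^*B_l-\frac{\ln2}NS_l$ are negligible.*

*(c) We have $Z=D+P+P^*+o(1)$ and $\|D\|\lesssim G$. For bounded scalars $\varphi_l$, we have $D\sum_{l=G}^{L-2}\varphi_lB_l=o(1)$.*

*Proof.* (a) Since $\mathbb Eb_l(\theta)^2\le2/N$, and likewise for $b_l^+$, Facts 1 and 3 give the supremum bounds.

Let $\partial$ be differentiation in a direction $(\chi_n)$ with $\sum_n\|\chi_n\|^2=1$. Only the restrictions of the data to shells $\le l$ enter $b_l$, so restrict $\xi_n$ and $\chi_n$ accordingly. For the lags of $Z_l$, the number $N(T-|k|)\partial z_k$ is a Fourier coefficient of $2\,\mathrm{Re}\sum_n\tilde\chi_n\overline{\tilde\xi_n}$. Facts 1 and 3 give $\sup_\theta\sum_n|\tilde\xi_n|^2\lesssim N2^l$. By Parseval and Cauchy–Schwarz,
$$\sup_\chi\Big(\int|\partial b_l|^2\Big)^{1/2}\lesssim(L2^l)^{-1/2}, \tag{9}$$
and the same holds for $b_l^+$.

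Let $v$ be supported in an interval of length $M$, and let $\mathcal K_M$ be the Fejér kernel, with maximum $M$. Convolution with $2\mathcal K_{2M}-\mathcal K_M$ fixes $|\tilde v|^2$. Therefore
$$\|Z_lv\|^2\le\int b_l^2|\tilde v|^2\le2\|v\|^2\sup_\theta(\mathcal K_{2M}*b_l^2).$$
The variable $(\mathcal K_{2M}*b_l^2)(\theta)^{1/2}$ has mean $O(L^{-1/2})$. By (9), its gradient is $\lesssim(M/(L2^l))^{1/2}$. Facts 2 and 3, applied to each half with $M=2^{a+1}$, give (8).

(b) Put $M=2^{l-G+1}$. By (6), the matrix $Z_lS_l-B_l=E_{l-1}Z_lS_l$ uses only lags with $2^l\le T-|k|<2^l+M$. Their total variance is $O(2^{-G}/N)$. Their symbol is thus negligible, and so is this matrix.

Next, let $U=|b_l^+|^2$, or $U=b_{l'}^2|b_l^+|^2$ with $l'\ge l$. The mean of $U(\theta)$ does not depend on $\theta$, because modulation preserves the law of white noise. Let $V$ be the Dirichlet kernel of order $M$. By (9), the gradient of $(V*U)(\theta)$ is $\lesssim(M/(L2^l))^{1/2}$. Facts 2 and 3 give
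$$\|V*U-\mathbb EU\|_\infty\lesssim2^{-G/2}.$$
Consequently, $\int U|\tilde v|^2-\mathbb EU$ is negligible, uniformly over unit vectors supported in an interval of length $M$.

For the first choice of $U$, the mean is $(\ln2+O(2^{-l}))/N$. Together with (7), this proves (b). For the second choice, the mean is $O(L^{-2})$ by Fact 1. This shows that $\|Z_{l'}B_l\|\lesssim L^{-1}$ for $l'\ge l$.

(c) By (6), $S_lZ_lS_l=0$ for $l\le L-2$. The decomposition follows from (b), with (8) applied to $l=L-1,L$. Each term of $D$ is supported on at most $G$ consecutive shells, so $\|D\|\lesssim G$.

Only the terms with $l\le l'<l+G$ contribute to $DB_l$. Thus $\|DB_l\|\lesssim G/L$, and the range of $DB_l$ lies in the shells $(l-G,l+G)$. Each shell meets at most $2G$ of these ranges. Hence
$$\Big\|D\sum_l\varphi_lB_l\Big\|\lesssim\sqrt{GL}\,\frac GL\to0.\qquad∎$$

Put $\Sigma=\sum_a(a/L)E_a$. The $B_l$ have orthogonal ranges, and $(L\ln2)/N\to\tau$. For continuous $\varphi$, Lemma 2(b) therefore gives
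$$P^*\varphi(\Sigma)P=\Psi(\Sigma)+o(1),\qquad\Psi(s)=\tau\int_s^1\varphi(u)\,du. \tag{10}$$

### C. A lower bound for the local part

**Lemma 3.** *Suppose $\tau<I_b(z')$. Put $\mu_a=\zeta(\tau a/L)$ for $a\le L-G$, and $\mu_a=z'$ otherwise. For every $\epsilon>0$, w.h.p.,*
$$D\succeq-\sum_a\mu_aE_a-\epsilon I.$$

*Proof.* Let $g=\lceil(\ln L)^{1/4}\rceil$ and $K=\lceil(\ln L)^{3/4}\rceil$. Then $G2^{-g/2}\to0$, $g^2/K\to0$ and $4^K=L^{o(1)}$.

*Localization in scale.* Put $D'=\sum_lE_{>l-g}Z_lE_{>l-g}$. By (8),
$$\|D-D'\|\lesssim G(L^{-1/2}+2^{-g/2})\to0.$$
Cut the shells into consecutive groups of $K$, with possibly shorter groups at the ends. There are $K$ possible offsets. A given term of $D'$ is cut for at most $g$ offsets, and each shell meets at most $g$ terms. So $D'$ differs by $\lesssim g^2/K$ from the average over offsets of $\sum_{\mathcal G}E_{\mathcal G}D'E_{\mathcal G}$, where $\mathcal G$ runs over the groups.

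By (6), at most $K+3$ of the matrices $E_{\mathcal G}Z_lE_{\mathcal G}$ are nonzero. Thus (8) gives $E_{\mathcal G}(D'-Z)E_{\mathcal G}=o(1)$, uniformly in $\mathcal G$. The same count shows that $Z$ has norm $\lesssim K$ on any $O(K)$ consecutive shells.

Since $I_b\le I_c$, the sequence $\mu_a$ is nondecreasing. It is therefore enough to show that $v^*Zv\ge-\mu_a-\epsilon/2-o(1)$, uniformly over unit vectors supported in a group whose first shell is $a$.

*Localization in frequency.* If $a\le K$, these vectors lie in one space of dimension $O(4^K)$. Otherwise, put $M=2^{a-1}$ and $M'=2^{-K}M$. For $0\le j<M$, define
$$v_j(t)=\frac1M\sum_{r=0}^{M-1}e^{2\pi\mathrm ijr/M}v(t-r).$$
All the shifts remain inside the window. Since $Z$ is Toeplitz, orthogonality of characters gives
$$\sum_j\|v_j\|^2=1,\qquad\sum_jv_j^*Zv_j=v^*Zv.$$

Divide time into blocks of length $M'$. Obtain $v_j'$ from $v_j$ by freezing $e^{-2\pi\mathrm ijt/M}v_j(t)$ at the first point of each block. This expression is a moving sum, and freezing alters at most $M'$ terms at each end. Parseval's identity in $j$ gives
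$$\sum_j\|v_j-v_j'\|^2\le4M'/M=4\cdot2^{-K}.$$
All these vectors lie in shells $a-2,\dots,a+K$. Replacing $v_j$ by $v_j'$ therefore changes the sum of quadratic forms by $\lesssim K2^{-K/2}\to0$. For each $j$, the vector $v_j'$ belongs to a deterministic space of dimension $O(4^K)$ supported in those shells.

*Union bound.* Each group now contributes at most $2^a$ spaces. The unit sphere of each has a $K^{-2}$-net with $e^{o(L)}$ points, and passing to this net costs $o(1)$.

Suppose $a\le L-G$. The terms $v_\pm^*Zv_\pm$ involve only $Z_{L-1}$ and $Z_L$, and are uniformly $o(1)$ by (8). Apply Lemma 1(b) to the cross term. Since $I_c$ is superadditive, the failure probability is at most
$$2^ae^{o(L)}e^{-NI_c(\mu_a+\epsilon/2)}\le e^{-NI_c(\epsilon/2)+o(L)}.$$
For $a>L-G$, Lemma 1(a) gives the bound $e^{-N(I_b(z')-\tau)+o(L)}$. There are only $O(KL)$ groups, which completes the proof. ∎

### D. Approximate solutions of the Yule–Walker equations

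We return to the model of Section II. Spectral factorization gives $y_n(t)=\sum_{a\ge0}c_a\xi_n(t-a)$, with white $\xi_n$ and exponentially decaying $c_a$.

Let $q=\lceil\ln T\rceil$. From now on, $Z$ and the objects of Appendix B refer to $\xi_n$ on the enlarged window $[-2q,T+2q)$. Let $A$ map this window to $[0,T)$ by
$$(Av)(t)=\sum_{a=0}^qc_av(t-a),$$
and put $R_h=\mathbb E\widehat R_T$.

**Lemma 4.** *$\widehat R_T=R_h+AZA^*+o(1)$.*

*Proof.* Write $j=T-|k|$. The error at lag $k$ is $\sum_{a,b}c_a\bar c_bz_k^{a,b}$, where $z_k^{a,b}$ averages the $Nj$ centered products $\xi_n(t+k-a)\overline{\xi_n(t-b)}$. The corresponding entry of $AZA^*$ is $\sum_{a,b\le q}c_a\bar c_bz_{k-a+b}$.

For $a,b\le q$, the variable $z_{k-a+b}$ averages a larger set of at most $N(j+5q)$ products. Hence
$$\mathbb E|z_k^{a,b}-z_{k-a+b}|^2\le N^{-1}\min(1/j,\,5q/j^2).$$
These differences are orthogonal for different $k$. Apply Facts 1 and 3, with $\nu=l+2$, to each run of lags with $2^l\le j<2^{l+1}$. The Toeplitz matrix of differences has expected norm at most
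$$CN^{-1/2}\sum_l(l+2)\min\big(1,\sqrt{q2^{-l}}\big)\le CN^{-1/2}(\ln q)^2\to0.$$
For arbitrary $a,b$, the same argument bounds the expected norm of $[z^{a,b}_{s-t}]$ by $CL^2$. The pairs with $\max(a,b)>q$ have total weight $O(e^{-cq})$, so their contribution also vanishes. ∎

Let $\mathcal J\subset[0,T)$ be an interval of $p+1$ points, centered up to rounding. We identify $\widehat R_{p+1}$ with the compression of $\widehat R_T$ to $\mathcal J$.

Fix $s\in[0,1)$ with $2\tau(1-s)<\eta^2$. Choose integers $a_*$ with $a_*/L\to s$ and $\{d\ge2^{a_*}\}\subset\mathcal J$. This forces $2^{a_*}>2q$. Let $u_0$ be a vector of bounded norm, possibly random, supported in $\mathcal J\cap\{d<2^{a_*}\}$.

Fix an integer $m$. Divide $(a_*,L-3]$ into $m$ consecutive, nearly equal ranges. Delete the first $2G$ indices of each, and call the remaining ranges $\mathcal I_1,\dots,\mathcal I_m$. Put
$$\delta=\frac{\tau(1-s)}m,\qquad Y_i=\sum_{l\in\mathcal I_i}Z_l,\qquad Z^\flat=\sum_{l\le a_*+G}Z_l,$$
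$$F_i=\sqrt{f_h^2-2\delta(m-i)f^2},\qquad 0\le i\le m.$$
The $F_i$ are analytic and bounded away from zero. Let $\phi_i$ be the Fourier series of $f/F_i$ truncated to lags $|k|\le q$. It is real and converges uniformly to $f/F_i$. With $u_{<i}=u_0+\dots+u_{i-1}$, define
$$u_i=-\phi_i[Y_iu_{<i}],\qquad u=u_0+\dots+u_m. \tag{11}$$

**Lemma 5.** *The vector $u$ is supported in $\mathcal J$, and $\|u\|\le C$ w.h.p. On $\mathcal J$,*
$$\widehat R_{p+1}u=F_0[u_0]+AZ^\flat A^*u_0+O(m^{-1/2})+o(1). \tag{12}$$
*The constants do not depend on $m$, the $O(\cdot)$ bound holds w.h.p., and $o(1)$ refers to fixed $m$.*

*Proof.* Put $v_i=A^*u_i$. By induction and (7), for $i\ge1$ the vector $u_i$ lies in shells $\min\mathcal I_i-2,\dots,\max\mathcal I_i+1$. This remains true after a further filter with lags at most $2q$. After such a filter, $u_0$ stays inside the enlarged window, in shells $\le a_*+1$.

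Consequently, $u_{<i}$, $v_{<i}$ and $\phi_i[v_{<i}]$ are fixed by $S_l$ for all $l\in\mathcal I_i$. By (7), $Y_i$ commutes with the filters on these vectors. In particular,
$$v_i=-Y_i\,\phi_i[v_{<i}].$$

Let $P_i=\sum_{l\in\mathcal I_i}B_l$. By Lemma 2(b), $Y_i$ and $P_i$ differ negligibly on these vectors, and $P^*P_i$ acts on them as $\delta+o(1)$. Also, $\|P_i\|^2\le\delta+o(1)$. Thus $\|u_i\|^2\le C\delta\|u_{<i}\|^2$ w.h.p. The supports are disjoint, so $\|u\|\le C$, and $\|u_i\|\le Cm^{-1/2}$ for $i\ge1$.

For $i\ge1$, Lemma 2(c) gives $Dv_i=o(1)$, and hence
$$Zv_i=-\delta\phi_i[v_{<i}]+P_iv_i+\sum_{j>i}Y_jv_i+o(1).$$
Here we omitted $O(mG)$ terms $B_lv_i$, each of norm $O(L^{-1/2})$ w.h.p. In the same way, (8) gives
$$Zv_0=Z^\flat v_0+\sum_jY_jv_0+o(1).$$
The vectors $P_iv_i$ are orthogonal, so their sum is $O(m^{-1/2})$.

Add these identities, apply $A$ and use Lemma 4. Up to the errors in (12),
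$$\widehat R_{p+1}u=AZ^\flat v_0+\sum_{i=1}^mf[Y_iu_{<i}]+\sum_{j=0}^m\Big(f_h-\delta\sum_{i>j}\frac{f^2}{F_i}\Big)[u_j].$$
By (11), $f[Y_iu_{<i}]=-F_i[u_i]+o(1)$. Also, $F_i-F_{i-1}=\delta f^2/F_i+O(m^{-2})$, so the multiplier of $u_j$ is $F_j+O(1/m)$. All terms with $j\ge1$ cancel, with total error $O(m^{-1})\sum_j\|u_j\|=O(m^{-1/2})$. ∎

### E. Proof of Theorem 1

**Part (a).** Choose $z'<z<\eta$ with $\tau<I_b(z')$ and $\Delta(\gamma)<z^2$. Put
$$\varpi(s)=\sqrt{z^2-2\tau(1-s)},\qquad\gamma\le s\le1,$$
and extend $\varpi$ as a constant to $[0,\gamma]$. Since $\Delta$ decreases, $\varpi(s)>\zeta(\tau s)$ on $[\gamma,1]$. On this interval we also have $\tau\int_s^1\varpi^{-1}=z-\varpi(s)$.

For $u$ supported in $\mathcal J$, the vector $A^*u$ lies in the range of a projection $Q=E_{\ge a_0}$ with $a_0/L\to\gamma$. We work on this range, which $P$ preserves. Put $W=\varpi(\Sigma)$ and $H=Q(W+D)Q$.

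Lemma 3 gives $H\succeq cI$ w.h.p. By Lemma 2(c),
$$H^{-1}P=W^{-1}P-H^{-1}QDW^{-1}P=W^{-1}P+o(1).$$
Equation (10) now gives $P^*H^{-1}P=zI-W+o(1)$. As quadratic forms on the range of $Q$,
$$zI+Z=(H+P)^*H^{-1}(H+P)+o(1)\succeq-o(1).$$
By Lemma 4, uniformly over unit vectors $u$ supported in $\mathcal J$,
$$u^*\widehat R_{p+1}u\ge\int(f_h-zf)|\tilde u|^2-o(1)\ge(\eta-z)\min f-o(1).$$

**Part (b), when $\Delta(\gamma)>\eta^2$.** Let $\theta_*$ minimize $f_h/f$. Choose $s<1$ slightly larger than $\max\{\gamma,1-\eta^2/(2\tau)\}$. By continuity, there is a number $b$ with
$$0<\sqrt{\eta^2-2\tau(1-s)}<b<\zeta(\tau s).$$
Choose $\epsilon>0$ with $I_c(b)<\tau(s-2\epsilon)$.

On the enlarged window, let $\chi_\theta$ and $\chi_\theta'$ be the normalizations of $e^{\mathrm i\theta t-t/T^s}$ and $e^{\mathrm i\theta t+t/T^s}$. The matrix $\chi_\theta\chi_\theta'^*$ is Toeplitz, and its trace is smaller than every power of $1/T$. Therefore
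$$\chi_\theta'^*Z\chi_\theta=\frac1N\sum_n(\chi_\theta'^*\xi_n)\overline{(\chi_\theta^*\xi_n)}+o(1). \tag{13}$$

Consider the frequencies $\theta_j=\theta_*+jT^{\epsilon-s}$ for $1\le j\le T^{s-2\epsilon}$. Summing geometric series gives $|\chi_{\theta_j}^*\chi_{\theta_k}|\le CT^{-\epsilon}/|j-k|$ for $j\ne k$, and likewise for the primed vectors. Products between the two families are smaller than every power of $1/T$. The joint Gram matrix is thus $I+O(LT^{-\epsilon})$ in norm.

Symmetric orthonormalization moves each vector by $O(LT^{-\epsilon})$. By Gaussian tail bounds, it changes (13) by $o(1)$, uniformly in $j$. After this change, the real parts of (13) are independent averages of i.i.d. variables with logarithmic moment generating function $\Lambda_{1/2}$. By Cramér's theorem, each is at most $-b$ with probability $T^{-I_c(b)/\tau+o(1)}$. Hence w.h.p. some $\theta=\theta_j$ satisfies
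$$\mathrm{Re}\,\chi_\theta'^*Z\chi_\theta\le-b+o(1).$$

Take $2^{a_*}\asymp LT^s$, and let $u_0$ be the restriction of $(\chi_\theta+\chi_\theta')/\sqrt2$ to $\mathcal J\cap\{d<2^{a_*}\}$. Since $s>\gamma$, the restriction changes the vector by $O(T^{-c})$ for some $c>0$. A unit shift multiplies $u_0$ by $e^{-\mathrm i\theta}$, up to an error of the same kind. These errors are harmless, because $Z$ and $Z^\flat$ have norm $\lesssim L$.

On the support of $u_0$, the matrix $Z^\flat$ consists exactly of the entries of $Z$ that join opposite halves. It follows that
$$u_0^*AZ^\flat A^*u_0\le-bf(\theta_*)+o(1),\qquad u_0^*F_0[u_0]\to F_0(\theta_*).$$
By their supports, the $u_i$ with $i\ge1$ are asymptotically orthogonal to both main terms of (12). Thus
$$u^*\widehat R_{p+1}u\le f(\theta_*)\big(\sqrt{\eta^2-2\tau(1-s)}-b\big)+O(m^{-1/2})+o(1).$$
This is negative w.h.p. when $m$ is large enough.

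**Part (b), when $\tau>\psi(-\eta)$.** Choose $b\in(\eta,1)$ and $\epsilon>0$ with $\psi(-b)<\tau(1-\epsilon)$.

For a unit Fourier vector $\chi$ of the enlarged window, $\chi\chi^*$ is Toeplitz, so $\chi^*Z\chi=N^{-1}\sum_n|\chi^*\xi_n|^2-1$. These variables are independent over the Fourier frequencies. Of those frequencies, order $T^{1-\epsilon}$ lie within $T^{-\epsilon}$ of $\theta_*$. By Cramér's theorem, w.h.p. one of them has $\chi^*Z\chi\le-b$.

Since $\gamma<1$, the restriction $u$ of this vector to $\mathcal J$ differs from it by $O(T^{-c})$. Lemma 4 then gives
$$u^*\widehat R_{p+1}u\le f(\theta_*)(\eta-b)+o(1),$$
which is negative w.h.p. ∎

### F. Proof of Theorem 2

*Approximation of the coefficients.* We use Lemma 5 with $s=\gamma$, so that $F_0=\omega f_h$. Since $\ln F_0$ is analytic and $\exp\int\ln f_h=\sigma_x^2$, we can factor
$$F_0=\sigma_\rho^2/|\tilde\alpha_\rho|^2.$$
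Here $\alpha_\rho$ is causal and monic, has a causal inverse, and decays exponentially.

Let $t_0$ be the first point of $\mathcal J$. Take $u_0$ to be $\alpha_\rho$, truncated at lag $q$ and placed at $t_0$. The multiplier $F_0\tilde\alpha_\rho$ is anticausal, with constant term $\sigma_\rho^2$. Hence $F_0[u_0]=\sigma_\rho^2e_{t_0}+o(1)$ on $\mathcal J$.

Choose the least $a_*$ with $2^{a_*}>d(t_0)+q+1$. The deterministic vector $A^*u_0$ has bounded $\ell^1$ norm and is supported where $d\asymp2^{a_*}$. Only $O(G)$ scales of $Z^\flat$ act on it, so $\mathbb E\|Z^\flat A^*u_0\|^2\le CG/N\to0$.

By (12), (1) and Theorem 1(a),
$$u=\frac{\sigma_\rho^2}{\hat\sigma_p^2}\,\alpha+O(m^{-1/2})+o(1),$$
where $\alpha$ is placed on $\mathcal J$. Both $u$ and $\alpha$ equal $1$ at $t_0$, and $m$ is arbitrary. This proves $\hat\sigma_p^2\to\sigma_\rho^2$, and also
$$\|\alpha-u\|\le Cm^{-1/2}+o(1). \tag{14}$$

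*A product formula.* Put $\beta_i=\sum_{l\in\mathcal I_i}b_l^+$. By (7) and (11), step $i$ multiplies the pair of transforms of the two halves by
$$M_i=\begin{pmatrix}1&-\phi_i\bar\beta_i\\-\phi_i\beta_i&1\end{pmatrix}.$$
Thus $\tilde u=(1,1)M_m\cdots M_1(1,0)^{\mathsf T}\,\tilde u_0$. Multiplying from the left, we obtain
$$\tilde u=\pi_0\tilde u_0,\qquad\pi_m=1,\qquad\pi_{i-1}=\pi_i-\phi_i\beta_i\bar\pi_i. \tag{15}$$

*The limit $T\to\infty$.* Orthogonality of the $z_k$ gives $\mathbb E\beta_i(\theta)\beta_j(\theta')=0$. Together with Abel summation, it also gives
$$\mathbb E\beta_i(\theta)\overline{\beta_j(\theta')}\to\delta\,\mathbf 1_{i=j}\mathbf 1_{\theta=\theta'}.$$
These variables are sums of $N$ independent antenna contributions, each with fourth moment $O(N^{-2})$. By Lyapunov's theorem, at two distinct frequencies they converge jointly to independent $\mathcal{CN}(0,\delta)$ variables. Their moments of each fixed order are uniformly bounded, by Fact 1.

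Let $\Theta$ be continuous with polynomial growth. Computing the first two moments of the integral gives
$$\int\Theta(\theta,\beta_1(\theta),\dots,\beta_m(\theta))\to\int\mathbb E\,\Theta(\theta,\varepsilon_1,\dots,\varepsilon_m), \tag{16}$$
where the $\varepsilon_i$ are i.i.d. $\mathcal{CN}(0,\delta)$.

*The limit $m\to\infty$.* Substitute $\varepsilon_i$ for $\beta_i$ and $f/F_i$ for $\phi_i$ in (15). The phase $\bar\pi_i/\pi_i$ depends only on $\varepsilon_{i+1},\dots,\varepsilon_m$. By circular symmetry,
$$\pi_0\overset{d}=\prod_{i=1}^m\Big(1-\frac f{F_i}\varepsilon_i\Big).$$
The total variance of the increments satisfies
$$\delta\sum_i\frac{f^2}{F_i^2}\to\int_0^\rho\frac{f^2\,du}{f_h^2-2uf^2}=-\ln\omega.$$

Expand $\ln|1-x|^2=-2\,\mathrm{Re}\,x-\mathrm{Re}\,x^2+O(|x|^3)$, which is valid w.h.p. for all the factors. The quadratic terms are centered, with total variance $O(1/m)$. The cubic terms sum to $O(m^{-1/2})$ in probability. Therefore $\ln|\pi_0|^2$ converges to a centered normal variable with variance $-2\ln\omega$. In addition, uniformly in $\theta$,
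$$\mathbb E|\pi_0|^2=\prod_i(1+\delta f^2/F_i^2)\to1/\omega.$$

*Conclusion.* By (14) and Parseval's identity, these limits pass from $\tilde u$ to $\tilde\alpha$, on letting first $T$ and then $m$ tend to infinity. Under uniform $\theta$, the pair $(\theta,|\tilde\alpha|^2/|\tilde\alpha_\rho|^2)$ thus has the limiting law of $(\theta,\omega/X_\theta)$. This law puts no mass on a zero second coordinate. Since $\hat\sigma_p^2/|\tilde\alpha_\rho|^2\to\omega f_h$ uniformly, we obtain (4).

The same $\ell^2$ approximation and (16) give
$$\int f|\tilde\alpha|^2\to\int\frac{f|\tilde\alpha_\rho|^2}\omega=\sigma_\rho^2\int\frac f{\omega^2f_h},$$
which completes (5). ∎

### G. Proof of Corollary 1

The direct predictor satisfies $\mathcal E_{\rm dir}=\int f|\tilde\alpha|^2-\sigma_w^2$, so its limit follows from (5).

Now let $\sigma_w^2>0$, and put
$$\hat{\mathcal S}=\exp\int\ln(\hat f_p+\sigma_w^2),\qquad\hat{\mathcal Q}=\int\frac f{\hat f_p+\sigma_w^2}.$$
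The steady-state Kalman filter forms a sequence $\iota(t)$ by applying to $y$ the causal monic whitening filter of the fitted model. This filter has squared modulus $\hat{\mathcal S}/(\hat f_p+\sigma_w^2)$. The predicted and filtered channel values are $y-\iota$ and $y-\sigma_w^2\iota/\hat{\mathcal S}$ [15].

Under the true model, $\mathbb E|\iota(t)|^2=\hat{\mathcal S}\hat{\mathcal Q}$ and $\mathbb E\,w(t)\overline{\iota(t)}=\sigma_w^2$. Hence
$$\mathcal E_{\rm pred}=\hat{\mathcal S}\hat{\mathcal Q}-\sigma_w^2,\qquad\mathcal E_{\rm filt}=\sigma_w^2-\sigma_w^4(2-\hat{\mathcal Q})/\hat{\mathcal S}.$$
Equation (4) gives $\hat{\mathcal Q}\to\mathcal Q$. Since $\int\hat f_p=\hat r(0)$ is bounded w.h.p., the logarithm in $\hat{\mathcal S}$ is uniformly integrable. Thus (4) also gives $\hat{\mathcal S}\to\mathcal S$. ∎
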